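# Exact Amplification Constants for Competitive Multi-period Pricing with Fixed Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sellers who commit to prices for several periods and serve them all from one fixed inventory. Demand is deterministic, and is concave and decreasing in a seller's own price. We ask how much the inventory can amplify the interaction present in a single period. We measure that interaction by a diagonal dominance ratio $\kappa$ that bounds both cross-price effects and price reactions, in units of sales. One period has unique equilibrium prices if $\kappa<1$. We find the constant $\gamma$ such that uniqueness holds for all horizons and inventories if $\kappa<1/\gamma$, and can fail for every $\kappa>1/\gamma$. When products are substitutes and prices are strategic complements, $\gamma$ is the golden ratio for two sellers, $2\cos(\pi/7)$ for three, and $2$ for four or more. Without sign restrictions it is $1+\sqrt2$ for two sellers and $3$ for more. We also give convergence rates for iterated best responses. Finally, if reactions are bounded only in units of price, two periods can reproduce the iteration of any Lipschitz self-map of a cube.

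## I. Introduction

This paper determines how much a fixed inventory can strengthen price competition by linking periods whose demands are independent.

Consider two hotels that sell rooms for the same weekend in an early and a late booking window. Suppose the first raises its early rate. The second follows, sells fewer rooms early, and must discount later. The first follows that discount and sells more rooms late. It now has fewer rooms for the early window, which supports its original increase. This loop is invisible when either window is studied alone. How strong can it be?

We use the model of Perakis and Sood [11] and attach to it a *modulus* $\kappa$, computed one period at a time. When a seller changes her price, each rival's demand changes directly, and changes again when that rival reacts. We take a bound on the larger effect, add over the rivals, and divide by the seller's own price sensitivity. For a single period, $\kappa<1$ is the sharp condition for uniqueness.

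For arbitrary horizons and inventories, with demand concave in own price, the threshold is $1/\gamma$, where $\gamma$ is given in Table I. A market is *ordered* if demands and one-period reaction prices are nondecreasing in rivals' prices. Uniqueness refers to prices, with a tie-breaking rule for periods without sales.

**Table I. The amplification constant $\gamma$.**

| | 2 sellers | 3 sellers | 4 or more |
|---|---|---|---|
| Ordered markets | $(1+\sqrt5)/2$ | $2\cos(\pi/7)$ | $2$ |
| General markets | $1+\sqrt2$ | $3$ | $3$ |

The worst cases need at most three periods and have piecewise linear demand. Particular demand families may tolerate a larger modulus, and we do not decide the boundary case $\kappa=1/\gamma$.

Section II discusses earlier work and Section III states the model. Section IV establishes Table I. Section V treats iterated best responses and shows why reactions must be measured in units of sales. Section VI gives two examples.

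## II. Literature Review

For one period, uniqueness and stability follow from classical lattice and contraction arguments; see Milgrom and Roberts [10] and Vives [16]. Chen, Jiang and Jasin [3] give a recent treatment with signed cross-price effects and no inventories. Bulow, Geanakoplos and Klemperer [2] showed that joint costs transmit strategic effects between markets.

Perakis and Sood [11] formulate the game studied here and add demand uncertainty in [12]. In [11] they state uniqueness and convergence under concavity, monotonicity and Lipschitz conditions on demand. Theorem 5.2 below shows that these statements need a further hypothesis when demand is nonlinear. Gallego and Hu [4] describe equilibria of a continuous-time version through time-invariant shadow prices. Our Lemma 4.1 is a discrete form of that standard description. Martínez-de-Albéniz and Talluri [9] and Betancourt et al. [1] study stochastic games in which prices respond to remaining stock, a different equilibrium notion.

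The closest quantitative results concern power control, starting with Yu, Ginis and Cioffi [17]. Su and van der Schaar [14] study games with one sum constraint per player, in which rivals shift a player's action additively. They obtain contraction in an $\ell_1$-type norm, losing a factor $2$ in general and nothing when all couplings have the same sign. We borrow from this work the use of the budget constraint to control an $\ell_1$ distance. In pricing, rivals affect both a seller's preferred price and the stock she uses at that price. As a result, common signs no longer remove the loss.

Harks [5] finds an exact curvature threshold for uniqueness in splittable congestion games. We know of no earlier determination of the constants in Table I. Our examples use the kinked demand curve of Sweezy [15]. Complicated duopoly dynamics go back to Rand [13]; in Theorem 5.2 they arise although each period alone is a monotone contraction.

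## III. Model Formulation

There are $n\ge2$ sellers and $T$ periods. Seller $i$ has inventory $C_i>0$ and chooses prices $p_i^t\in[p_{\min}^t,p_{\max}^t]$, where $0\le p_{\min}^t<p_{\max}^t$. Her demand $h_i^t(p_i^t,p_{-i}^t)$ depends only on current prices. We write $s^\pm=\max(\pm s,0)$, and $\wedge,\vee$ for coordinatewise minimum and maximum.

### A. Best Response Policy

Given her rivals' prices, seller $i$ chooses prices and sales to solve

$$\max\ \sum_t p_i^td_i^t\quad\text{subject to}\quad 0\le d_i^t\le h_i^t(p_i^t,p_{-i}^t),\qquad \sum_t d_i^t\le C_i. \tag{1}$$

A price in the allowed interval is *feasible* if demand there is nonnegative. Problem (1) does not determine the price in a period without sales. We assume that the seller then posts her highest feasible price.

### B. Market Equilibrium Model

**Definition 3.1:** A price profile is an *equilibrium* if each seller's prices are a best response to the others.

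We will see that best response prices are unique. We denote the profile of best responses to $p$ by $\mathcal{BR}(p)$.

## IV. Analysis of Equilibrium

When the seller and period are fixed, we write $h(x,y)$ for demand at own price $x$ and rival prices $y$. The first two conditions make (1) feasible and concave in sales.

**Condition 4.1:** Each $h_i^t$ is continuous, is concave in $x$, and satisfies $h_i^t(p_{\min}^t,y)\ge0$.

**Condition 4.2:** There are constants $\mathcal A_i^t>0$ such that

$$h_i^t(x,y)-h_i^t(x',y)\ge\mathcal A_i^t(x'-x)\qquad\text{for }x\le x'. \tag{2}$$

For a unit cost $\lambda\ge0$, the *reaction price* $\psi_i^t(\lambda,y)$ maximizes $(x-\lambda)h_i^t(x,y)$ over feasible $x$. The next condition bounds the demand that rivals divert to a seller, and the demand she gives up by reacting.

**Condition 4.3:** There are constants $\mathcal L_{ij}^t\ge0$ such that, for all $x,y,y'$ and $\lambda\ge0$,

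$$|h(x,y')-h(x,y)|\le\sum_{j\ne i}\mathcal L_{ij}^t|y_j'-y_j|, \tag{3}$$

$$|h(\psi(\lambda,y'),y')-h(\psi(\lambda,y),y')|\le\sum_{j\ne i}\mathcal L_{ij}^t|y_j'-y_j|. \tag{4}$$

Conditions 4.1–4.3 are assumed throughout.

**Definition 4.1:** A market has *modulus* $\kappa$ if the constants can be chosen so that

$$\sum_{i\ne j}\mathcal L_{ij}^t\le\kappa\,\mathcal A_j^t\qquad\text{for all }j,t. \tag{5}$$

It is *ordered* if every $h_i^t(x,y)$ and $\psi_i^t(\lambda,y)$ is nondecreasing in $y$.

For linear demand, $\mathcal A_i^t$ and $\mathcal L_{ij}^t$ can be taken to be the absolute own-price and cross-price slopes. The modulus does not involve the inventories.

### A. Best Response Problem

We begin by expressing best responses through a shadow price.

**Lemma 4.1:**

(a) The price $\psi(\lambda,y)$ is unique and nondecreasing in $\lambda$. It is the highest feasible price if $\lambda\ge p_{\max}^t$.

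(b) Problem (1) has a solution. Every solution has prices $\psi_i^t(\lambda,p_{-i}^t)$ for some $\lambda\ge0$. It sells all inventory if $\lambda>0$, serves all demand in periods with $\lambda<p_{\max}^t$, and sells nothing in periods with $\lambda>p_{\max}^t$.

(c) If $0\le\lambda<\min_tp_{\min}^t$ and the demands at the prices $\psi_i^t(\lambda,p_{-i}^t)$ sum to $C_i$, these prices are a best response.

*Proof:* (a) On feasible prices, $(x-\lambda)h$ is strictly increasing for $x\le\lambda$ and strictly concave for $x\ge\lambda$. This gives uniqueness and the last claim. Adding the optimality inequalities for $\lambda<\lambda'$ gives $h(\psi(\lambda,y),y)\ge h(\psi(\lambda',y),y)$, which proves monotonicity.

(b) Let $\pi(d)$ be the highest price with demand at least $d$, and put $u=\pi(0)$. The function $\pi$ is continuous, concave and nonincreasing, so $d\pi(d)$ is concave. Optimal plans charge $\pi(d)$. Hence (1) is a concave program in sales over a compact set. Since $C_i>0$, the inventory constraint has a multiplier $\lambda\ge0$ satisfying complementary slackness. In each period the plan maximizes $(x-\lambda)d$ subject to $0\le d\le h(x,y)$.

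If $\lambda<u$, either this maximum is positive or only one pair is feasible. In both cases $d=h(x,y)$ and $x=\psi$. If $\lambda\ge u$, then $d=0$ or $x=\lambda=u$, so $x=u=\psi$. If $u\le\lambda<p_{\max}^t$, then $h(u,y)=0=d$. If $\lambda>p_{\max}^t$, then $d=0$.

(c) Serving all demand at these prices is feasible, maximizes the Lagrangian, and exhausts the inventory. $\square$

Now fix profiles $p,p'$ and put $\Delta=p'-p$. Let $x,x'$ be best responses of seller $i$ to them. Define

$$\eta_i^t=h_i^t(x^t,p_{-i}'^t)-h_i^t(x'^t,p_{-i}'^t),\qquad e_{i,\pm}^t=\sum_{j\ne i}\mathcal L_{ij}^t(\Delta_j^t)^\pm,\qquad e_i^t=e_{i,+}^t+e_{i,-}^t.$$

Thus $\eta_i^t$ is her price change measured in units of demand. By (2),

$$\mathcal A_i^t(x'^t-x^t)^\pm\le(\eta_i^t)^\pm. \tag{6}$$

The next lemma bounds $\eta_i$ period by period on one side, and in total on the other.

**Lemma 4.2:** There are a sign $\sigma_i\in\{1,-1\}$ and numbers $a^t,r^t\in[-e_i^t,e_i^t]$ such that

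$$\sigma_i\eta_i^t\ge\sigma_ir^t\ \text{ for all }t,\qquad \sigma_i\sum_t\eta_i^t\le\sigma_i\sum_ta^t. \tag{7}$$

In an ordered market, $a^t,r^t\in[-e_{i,-}^t,e_{i,+}^t]$.

*Proof:* Let $\lambda,\lambda'$ be the multipliers of the two plans. Take $\sigma_i=1$ if $\lambda'\ge\lambda$, and $\sigma_i=-1$ otherwise. In period $t$, let $y,y'$ be the rival prices and put

$$z=\psi(\lambda,y'),\qquad r^t=h(x^t,y')-h(z,y').$$

Then $|r^t|\le e_i^t$ by (4). Since $\eta_i^t-r^t=h(z,y')-h(x'^t,y')$, Lemma 4.1(a) gives the first part of (7).

If $\lambda=\lambda'$, then $\eta_i^t=r^t$ and we take $a^t=r^t$. Otherwise let $S=\{t:p_{\max}^t\le\min(\lambda,\lambda')\}$. For $t\in S$ we have $z=x'^t$, and we again take $a^t=r^t=\eta_i^t$. For $t\notin S$ take $a^t=h(x^t,y')-h(x^t,y)$. Then $|a^t|\le e_i^t$ by (3), and

$$a^t-\eta_i^t=h(x'^t,y')-h(x^t,y).$$

The plan with the larger multiplier sells $C_i$ units, all outside $S$, so its demand outside $S$ is at least $C_i$. The other plan serves all its demand outside $S$, so that demand is at most $C_i$. Summing proves the second part of (7).

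In an ordered market, $h(x^t,y)$ lies between $h(x^t,y\wedge y')$ and $h(x^t,y\vee y')$. Likewise, $x^t$ lies between $\psi(\lambda,y\wedge y')$ and $\psi(\lambda,y\vee y')$. Applying (3) and (4) to the pairs $(y\wedge y',y')$ and $(y\vee y',y')$ gives the sharper interval. $\square$

Write $P_i=\sum_t(\eta_i^t)^+$, $N_i=\sum_t(\eta_i^t)^-$, $E_i^\pm=\sum_te_{i,\pm}^t$ and $E_i=E_i^++E_i^-$.

**Lemma 4.3:** In every market $P_i+N_i\le3E_i$. In an ordered market,

$$\begin{aligned}&P_i\le E_i^++E_i^-,\quad N_i\le E_i^-&&\text{if }\sigma_i=1,\\&N_i\le E_i^++E_i^-,\quad P_i\le E_i^+&&\text{if }\sigma_i=-1.\end{aligned} \tag{8}$$

*Proof:* If $\sigma_i=1$, then (7) gives $N_i\le E_i$ and $P_i-N_i\le E_i$. In an ordered market it gives $N_i\le E_i^-$ and $P_i-N_i\le E_i^+$. The other sign is symmetric. $\square$

Taking $p=p'$ shows that best response prices are unique. Put $\|\Delta\|=\sum_{j,t}\mathcal A_j^t|\Delta_j^t|$. By (5), $\sum_iE_i\le\kappa\|\Delta\|$, so (6) and Lemma 4.3 give

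$$\|\mathcal{BR}(p')-\mathcal{BR}(p)\|\le3\kappa\|\Delta\|, \tag{9}$$

with $2\kappa$ in place of $3\kappa$ for ordered markets. If $T=1$, then (7) places $\eta_i^1$ between $r^1$ and $a^1$, and the factor is just $\kappa$.

### B. Market Equilibrium Prices

#### 1) Existence and uniqueness

Each seller has one shadow price, and therefore one sign $\sigma_i$ for the whole horizon. With few sellers this limits the feedback. Let $\gamma$ be the applicable entry of Table I.

**Lemma 4.4:** If $\gamma\kappa<1$ and $p'-p=s\,(\mathcal{BR}(p')-\mathcal{BR}(p))$ for some $s\in[0,1]$, then $p=p'$.

*Proof:* By (6), $\mathcal A_j^t(\Delta_j^t)^\pm\le(\eta_j^t)^\pm$, so it suffices to show that $\eta=0$. For any weights $w_i\ge0$, (5) gives

$$\sum_iw_iE_i^+\le\kappa\sum_j\Big(\max_{i\ne j}w_i\Big)P_j,\qquad \sum_iw_iE_i^-\le\kappa\sum_j\Big(\max_{i\ne j}w_i\Big)N_j. \tag{10}$$

The entries $\gamma=3$ and $\gamma=2$ follow from (9). We treat the other three.

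*General duopoly.* Put $\zeta_i^t=\sigma_i\eta_i^t$. For $\{i,j\}=\{1,2\}$ we have $e_i^t\le\kappa|\zeta_j^t|$, so (7) gives $\zeta_i^t\ge-\kappa|\zeta_j^t|$. Since $\kappa<1$, at most one of $\zeta_1^t,\zeta_2^t$ is negative, and its size is then at most $\kappa$ times the other. Hence

$$\zeta_1^t+\zeta_2^t\ge\frac{1-\kappa}{1+\kappa}\big(|\zeta_1^t|+|\zeta_2^t|\big).$$

Let $Z=\sum_{i,t}|\zeta_i^t|$. Summing and using the second part of (7) gives $\frac{1-\kappa}{1+\kappa}Z\le\kappa Z$. As $\kappa<\sqrt2-1$, this forces $Z=0$.

*Ordered markets with equal signs.* Inequalities (8) and (10) are preserved if we reverse all signs, exchange $P$ with $N$, and exchange $E^+$ with $E^-$. So suppose every $\sigma_i=1$. Then $\sum N_i\le\kappa\sum N_i$, and all $N_i$ and $E_i^-$ vanish. It follows that $\sum P_i\le\kappa\sum P_i$, and all $P_i$ vanish.

*Ordered duopoly with $\sigma=(1,-1)$.* Put $U=P_1+N_2$ and $W=N_1+P_2$. By (8) and (10), $W\le\kappa U$ and $U\le\kappa(U+W)$. Thus $U\le(\kappa+\kappa^2)U$. Since $\kappa+\kappa^2<1$, both vanish.

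*Three ordered sellers with unequal signs.* By symmetry take $\sigma=(1,-1,-1)$. The number $\mu=2\cos(\pi/7)$ satisfies $\mu(\mu^2-\mu)=2\mu-1$. In particular $2\mu-1>\mu^2-\mu>0$. Define

$$V=\mu P_1+(\mu-1)N_1+\sum_{i=2,3}\big[\mu P_i+(\mu^2-\mu)N_i\big].$$

Using (8) and then (10),

$$\begin{aligned}V&\le\mu E_1^++(2\mu-1)E_1^-+\sum_{i=2,3}\big[\mu^2E_i^++(\mu^2-\mu)E_i^-\big]\\&\le\kappa\Big(\mu^2P_1+(\mu^2-\mu)N_1+\sum_{i=2,3}\big[\mu^2P_i+(2\mu-1)N_i\big]\Big)=\kappa\mu V.\end{aligned}$$

Since $\kappa\mu<1$, we get $V=0$. $\square$

We say that a market has modulus $\kappa$ *near* a profile if (2)–(5) hold, possibly with new constants, whenever all prices occurring in them lie in some neighborhood of that profile.

**Theorem 4.1:** Under Conditions 4.1–4.3 an equilibrium exists. For every horizon and all inventories, it is unique if the market has modulus $\kappa<1/\gamma$. It is enough to have such a modulus near each equilibrium.

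*Proof:* Existence follows from (9) and Brouwer's theorem. Lemma 4.4 with $s=1$ gives uniqueness under a global modulus.

For the last claim we use an index argument in the manner of Kolstad and Mathiesen [8]. Extend $\mathcal{BR}$ to a map $G$ on $\mathbb R^{nT}$ by first projecting onto the price box. Let $p$ be an equilibrium and suppose that $p'-p=s(G(p')-p)$ with $s\in[0,1]$. Then $p'$ lies in the box by convexity.

For this pair, Lemmas 4.2–4.4 use (2)–(4) only at the rival prices $y,y',y\wedge y',y\vee y'$, at their reaction prices for the multiplier $\lambda$, and at $x'$. By the global conditions and (9), all these prices approach those of $p$ as $p'\to p$. For $p'$ close to $p$, the local constants therefore apply and give $p'=p$.

Thus $p$ is an isolated zero of $\mathrm{id}-G$, and the homotopy in $s$ shows that its index is $1$. The map $G$ is bounded, so the indices sum to $1$. Hence there is exactly one equilibrium. $\square$

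For smooth demand the hypothesis can be checked pointwise.

**Corollary 4.1:** Suppose demand is positive, twice continuously differentiable, and satisfies Conditions 4.1 and 4.2. Let $m_i=p_i+h_i/\partial_ih_i$ denote marginal revenue. The equilibrium is unique if, at every equilibrium, in every period and for every $j$,

$$\sum_{i\ne j}\max\Big\{|\partial_jh_i|,\ \Big|\partial_ih_i\,\frac{\partial_jm_i}{\partial_im_i}\Big|\Big\}<\frac{|\partial_jh_j|}{\gamma}.$$

*Proof:* Concavity gives $\partial_im_i\ge2$. If $x=\psi(\lambda,y)<x'=\psi(\lambda,y')$, the first-order conditions give $m_i(x,y)\ge\lambda\ge m_i(x',y')$. By the mean value theorem, $|x'-x|\le\sum_{j\ne i}|\partial_jm_i/\partial_im_i|\,|y_j'-y_j|$, with derivatives taken at an intermediate point. Condition 4.3 follows by compactness, and the required local modulus follows by continuity. $\square$

#### 2) Sharpness of the constants

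We use demand that becomes steeper above a reference price set by the rivals. From here on, a price is written as $\bar p+x$, with *offset* $x$ in a compact interval $X$.

**Lemma 4.5:** Let $h=q-bx-\varepsilon(x-r)^+$ be positive on $X$, where $b>0$, $\varepsilon\ge0$ and $br\le q$. The offset of the reaction price is the projection onto $X$ of the median of $r$,

$$x_+=\tfrac12\Big(\lambda-\bar p+\frac qb\Big)\qquad\text{and}\qquad x_-=\tfrac12\Big(\lambda-\bar p+\frac{q+\varepsilon r}{b+\varepsilon}\Big).$$

*Proof:* The derivative of $(\bar p+x-\lambda)h$ has the sign of $x_+-x$ to the left of $r$, and of $x_--x$ to the right. Since $x_-\le x_+$, the function increases up to the median and decreases after it. $\square$

**Theorem 4.2:** For every $n\ge2$, either class in Table I, and every $\kappa>1/\gamma$, some $n$-seller market in that class has modulus $\kappa$ and a continuum of equilibria. Two periods suffice for ordered markets, and three for general markets.

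*Proof:* Take $\bar p=20$, $X=[-1,1]$ and $0<\varepsilon\le1$. Give each seller one *free* period $f(i)$, and call her other periods *tied*. Let $a_i^t$ and $r_i^t$ be linear forms in the rivals' period-$t$ offsets, bounded by $2$ in absolute value on the box. Set

$$h_i^t=\begin{cases}10+a_i^t-x_i^t,&t=f(i),\\10+5\varepsilon+a_i^t-x_i^t-\varepsilon(x_i^t-r_i^t)^+,&t\ne f(i),\end{cases} \tag{11}$$

and $C_i=10+(T-1)(10+5\varepsilon)$.

Let $c_{ij}^t$ be the larger of the absolute coefficients of $x_j^t$ in $a_i^t$ and $r_i^t$. By Lemma 4.5, a reaction price moves by at most $\sum_jc_{ij}^t|\Delta_j^t|$. Own-price slopes lie between $1$ and $1+\varepsilon$ in size. So we may take $\mathcal A_i^t=1$ and $\mathcal L_{ij}^t=(1+\varepsilon)c_{ij}^t$. The market is ordered if all coefficients are nonnegative.

For small rival offsets, the best response is

$$x_i^t=r_i^t\quad(t\ne f(i)),\qquad x_i^{f(i)}=a_i^{f(i)}+\sum_{t\ne f(i)}(a_i^t-r_i^t). \tag{12}$$

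Indeed, the demands at these prices sum to $C_i$. The free price is the reaction price for $\lambda=10+2x_i^{f(i)}-a_i^{f(i)}$, which is close to $10$. At zero offsets every tied period has $x_-<0=r<x_+$, and the inequalities $x_-<r<x_+$ persist nearby. Lemmas 4.5 and 4.1(c) now give (12).

If (12) has a nonzero fixed vector, all its small multiples are equilibria. Put $c=1/\gamma$. The following systems have such vectors. Forms not listed are zero.

1. *Ordered, $n=2$*, where $c^2+c=1$. Take $f(i)=i$, and for $j\ne i$ put $a_i^i=cx_j^i$ and $r_i^j=cx_j^j$. A fixed vector is $x_1=(1,-c)$, $x_2=(c,-1)$.

2. *Ordered, $n=3$*, where $c^3-2c^2-c+1=0$. Take $f=(1,2,2)$ and $r_1^2=c(x_2^2+x_3^2)$. For $\{i,j\}=\{2,3\}$ put $r_i^1=c(x_1^1/2+x_j^1)$ and $a_i^2=cx_1^2/2$. A fixed vector is $x_1=(2c,-2c)$, $x_2=x_3=(1-c^2,-1)$.

3. *Ordered, $n=4$*, where $c=1/2$. Take $f=(1,1,2,2)$ and
$$r_1^2=c(x_2^2+x_3^2),\quad r_2^2=c(x_1^2+x_4^2),\quad r_3^1=c(x_1^1+x_4^1),\quad r_4^1=c(x_2^1+x_3^1).$$
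A fixed vector is $x_i=(1,-1)$ for all $i$.

4. *General, $n=2$*, where $c^2+2c=1$. Take $f(i)=i$, and for $j\ne i$ put $a_i^i=-cx_j^i$ and $a_i^j=-r_i^j=cx_j^j$. A fixed vector is $x_1=(1,-c)$, $x_2=(-c,1)$.

5. *General, $n=3$*, where $c=1/3$. Use three periods, indices modulo $3$, and $f(i)=i$. Put $r_{t+1}^t=c(x_{t+2}^t-x_t^t)$ and $r_{t+2}^t=cx_{t+1}^t$, with $a=-r$ in tied periods. A fixed vector is $(x_t^t,x_{t+1}^t,x_{t+2}^t)=(8,-3,-1)$ for each $t$.

In each system $\sum_ic_{ij}^t\le c$, so the market has modulus $(1+\varepsilon)/\gamma$. This is at most $\kappa$ for small $\varepsilon$. For larger $n$, add sellers who interact with nobody. $\square$

With $T=1$, $a_1^1=x_2^1$ and $a_2^1=x_1^1$, the same construction has modulus $1$ and a continuum of equilibria. So $\gamma$ is exactly the ratio of the one-period threshold to the multi-period threshold.

## V. Computation of Market Equilibrium Prices

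### A. Iterative Learning Algorithm

In the algorithm of [11], the season is replayed and each seller responds to the prices last observed.

**Algorithm 1:** Choose a profile $p^{(0)}$ and compute $p^{(k+1)}=\mathcal{BR}(p^{(k)})$.

### B. Convergence of the Iterative Learning Algorithm

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 5.1:** Assume Conditions 4.1–4.3 with modulus $\kappa$. In a suitable norm, $\mathcal{BR}$ has Lipschitz constant $3\kappa$ in general, $2\kappa$ in an ordered market, and $\varphi\kappa$ in an ordered duopoly. If this constant is below $1$, Algorithm 1 converges geometrically to the unique equilibrium from every start.

*Proof:* The first two constants come from (9). For the third, put $\nu(P,N)=\max(\varphi P+N,\,P+\varphi N)$ and

$$\|\Delta\|_*=\sum_{j=1,2}\nu\Big(\sum_t\mathcal A_j^t(\Delta_j^t)^+,\ \sum_t\mathcal A_j^t(\Delta_j^t)^-\Big).$$

This is a norm, because $\nu(P,N)=\frac{\varphi+1}2(P+N)+\frac{\varphi-1}2|P-N|$. If $\sigma_i=1$, then (8) and $\varphi^2=\varphi+1$ give

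$$\nu(P_i,N_i)\le\varphi(E_i^++E_i^-)+E_i^-=\varphi(E_i^++\varphi E_i^-)\le\varphi\,\nu(E_i^+,E_i^-).$$

The other sign is symmetric. For the rival $j$ we have $E_i^\pm\le\kappa\sum_t\mathcal A_j^t(\Delta_j^t)^\pm$. Summing over $i$ and using (6) gives the constant $\varphi\kappa$. The contraction principle completes the proof. $\square$

The golden ratio appears here as the joint spectral radius of the two triangular matrices in (8), a familiar example in that subject; see [6] for background.

By Theorem 4.2, these conditions for convergence to a single equilibrium are sharp for four entries of Table I. We do not determine the convergence threshold for general duopolies or for three ordered sellers. Section VI shows that the latter is strictly below the uniqueness threshold.

### C. The Need to Measure Reactions in Units of Sales

One might hope to replace (4) by a bound on the slopes of the reaction curves. The next result shows that this would guarantee neither uniqueness nor convergence.

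**Theorem 5.2:** Let $\Phi:[0,1]^m\to[0,1]^m$ be Lipschitz and let $\theta>0$. There is an ordered market with $2m$ sellers and two periods, satisfying Conditions 4.1–4.3, such that:

(a) Own-price slopes are at least $1$ in size, each seller's demand is $\theta$-Lipschitz in rival prices in the Euclidean norm, and $-h$ is strictly monotone.

(b) In either period alone, with any inventories, the best response map is nondecreasing and $\theta$-Lipschitz in the maximum norm.

(c) There is an affine map $u$ from profiles to $[0,1]^m$ that sends equilibria bijectively to fixed points of $\Phi$. Every run of Algorithm 1 satisfies $u(p^{(k+2)})=\Phi(u(p^{(k)}))$.

*Proof:* Let each $\Phi_i$ be $\Lambda$-Lipschitz in the $\ell_1$ norm, and let $0<\delta\le1$. Offsets lie in $[0,1]$. Sellers $1,\dots,m$ are free in period 1 and the others are free in period 2. For each seller, let $y$ be the offsets of the other group in her tied period. Define

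$$\begin{aligned}&F(y)=\delta\Phi_i(\mathbf 1-y),&&g(y)=\delta\Lambda\textstyle\sum_jy_j&&\text{for seller }i\le m,\\&F(y)=(1-y_i/\delta)^+,&&g(y)=0&&\text{for seller }m+i.\end{aligned}$$

Then $0\le F\le1$, and both $g$ and $g-F$ are nondecreasing. For $b\ge1$ put

$$r=(1+g-F)/b,\qquad \bar p=M=4b+2,\qquad q=b(M+2)+g.$$

The seller's demand is $M-x$ in her free period and $q-bx-(x-r)^+$ in her tied period. Her inventory is $M+b(M+2)-1$.

Choose $\delta$ small and then $b$ large. Then $0\le r\le1$, and $g$ and $r$ have arbitrarily small Lipschitz constants. By Lemma 4.5 the market is ordered and satisfies Conditions 4.1–4.3.

The Lipschitz constant $L$ of demand in rival prices is also arbitrarily small, and

$$-(h(p')-h(p))\cdot\Delta\ge(1-L\sqrt{2m})\|\Delta\|_2^2.$$

This proves (a).

In a single period with inventory $C$, a free seller's response is constant. A tied seller's offset is the larger of her reaction offset at $\lambda=0$ and the projection onto $[0,1]$ of the sell-out offset $\min\{(q-C)/b,\ (q+r-C)/(b+1)\}$. Both are nondecreasing in $(g,r)$ and move by at most $|\Delta g|+|\Delta r|$. This proves (b).

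Over two periods, the best response has free offset $F$ and tied offset $r$. To see this, note that the demands $M-F$ and $q-br=b(M+2)-1+F$ sum to the inventory. The free price is the reaction price for $\lambda=2F$. In the tied period $x_+\ge1\ge r$. Also $q-br\le(b+1)(M-2)$, so

$$x_-=\tfrac12\Big(2F-M+r+\frac{q-br}{b+1}\Big)\le\frac r2\le r.$$

Lemmas 4.5 and 4.1(c) therefore apply.

Put $v_i=x_i^1$ and $u_i=1-x_{m+i}^2$. The map $\mathcal{BR}$ depends only on $(u,v)$, and acts on these coordinates by

$$(u,v)\mapsto\big(\mathbf 1\wedge(v/\delta),\ \delta\Phi(u)\big).$$

Both claims in (c) follow. $\square$

For $\theta<1$ these markets satisfy Conditions 4.1–4.4 and 5.1–5.3 of [11]. With two sellers, $\Phi(u)=u$ gives a continuum of equilibria, $\Phi(u)=1-u$ gives cycles, and $\Phi(u)=4u(1-u)$ gives the chaotic logistic map [7]. Hence Theorems 4.3 and 5.1 of [11] do not hold for general demand as stated. All sales here are positive, so tie-breaking plays no role.

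## VI. Numerical Examples

**Two hotels.** Take system 1 of Theorem 4.2 with $c=1/\varphi\approx0.618$ and $\varepsilon=0.1$. Both inventories are $20.5$. Early demand is

$$h_1^1=10-x_1^1+cx_2^1,\qquad h_2^1=10.5-x_2^1-0.1\,(x_2^1-cx_1^1)^+,$$

and the sellers exchange roles in the late period. The modulus is below $0.68$, so either period alone has a unique, globally stable equilibrium for all inventories.

In the two-period market, the inequalities $x_-\le r\le x_+$ hold along the fixed vector for every multiple $|s|\le0.16$. All the profiles

$$p_1=(20+s,\ 20-cs),\qquad p_2=(20+cs,\ 20-s)$$

are therefore equilibria. This is the loop described in Section I.

**Uniqueness without convergence.** Let $c\approx0.5437$ solve $c^3+c^2+c=1$. In (11) take three sellers, three periods, $f(i)=i$ and $\varepsilon=0.01$. For $\{i,j\}=\{1,2\}$ put

$$r_j^i=c(x_i^i+x_3^i),\qquad r_3^i=cx_j^i,\qquad a_i^3=cx_3^3/2.$$

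This market is ordered and has modulus $1.01c<0.550$. Since $1/(2\cos(\pi/7))>0.554$, Theorem 4.1 shows that $x=0$ is its only equilibrium. However, (12) sends the vector

$$x_i^i=1+c^2,\qquad x_j^i=-1,\qquad x_3^i=c,\qquad x_i^3=0,\qquad x_3^3=-2c$$

to its negative. Started from any small nonzero multiple of this vector, Algorithm 1 alternates between two profiles forever.

## References

[1] Betancourt, J. M., A. Hortaçsu, A. Öry and K. R. Williams. 2024. Dynamic Price Competition with Capacity Constraints. NBER Working Paper 32673.

[2] Bulow, J., J. Geanakoplos and P. Klemperer. 1985. Multimarket Oligopoly: Strategic Substitutes and Complements. *Journal of Political Economy*, 93, 488–511.

[3] Chen, B., J. Jiang and S. Jasin. 2026. Decentralized Multi-product Pricing: Diagonal Dominance, Nash Equilibrium, and Price of Anarchy. arXiv:2601.18117.

[4] Gallego, G., and M. Hu. 2014. Dynamic Pricing of Perishable Assets Under Competition. *Management Science*, 60, 1241–1259.

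[5] Harks, T. 2026. Monotonicity, Uniqueness and Frank–Wolfe Dynamics in Atomic Splittable Congestion Games. arXiv:2607.17684.

[6] Jungers, R. 2009. *The Joint Spectral Radius: Theory and Applications*. Springer.

[7] May, R. M. 1976. Simple Mathematical Models with Very Complicated Dynamics. *Nature*, 261, 459–467.

[8] Kolstad, C. D., and L. Mathiesen. 1987. Necessary and Sufficient Conditions for Uniqueness of a Cournot Equilibrium. *Review of Economic Studies*, 54, 681–690.

[9] Martínez-de-Albéniz, V., and K. Talluri. 2011. Dynamic Price Competition with Fixed Capacities. *Management Science*, 57, 1078–1093.

[10] Milgrom, P., and J. Roberts. 1990. Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities. *Econometrica*, 58, 1255–1277.

[11] Perakis, G., and A. Sood. Competitive Multi-period Pricing with Fixed Inventories. DSpace@MIT, handle 1721.1/3880.

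[12] Perakis, G., and A. Sood. 2006. Competitive Multi-period Pricing for Perishable Products: A Robust Optimization Approach. *Mathematical Programming*, 107, 295–335.

[13] Rand, D. 1978. Exotic Phenomena in Games and Duopoly Models. *Journal of Mathematical Economics*, 5, 173–184.

[14] Su, Y., and M. van der Schaar. 2010. Structural Solutions for Additively Coupled Sum Constrained Games. arXiv:1005.0880.

[15] Sweezy, P. M. 1939. Demand Under Conditions of Oligopoly. *Journal of Political Economy*, 47, 568–573.

[16] Vives, X. 1999. *Oligopoly Pricing: Old Ideas and New Tools*. MIT Press.

[17] Yu, W., G. Ginis and J. M. Cioffi. 2002. Distributed Multiuser Power Control for Digital Subscriber Lines. *IEEE Journal on Selected Areas in Communications*, 20, 1105–1115.
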